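# Minimax-Optimal Edge Evaluation on Every Graph via Lazy Search from the Ends of Candidate Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

When edge weights are expensive to compute, a shortest path algorithm is judged by the edges it evaluates. We show that the Lazy Shortest Path algorithm, given positive admissible estimates, can be exactly minimax optimal by this measure on every graph. Suppose that each edge is either blocked or has its estimated weight, and that no two paths tie. Then any selector that evaluates candidate paths from their ends, such as Forward, Reverse or Alternate, has the smallest worst-case cost of all deterministic algorithms, separately for each possible answer. With ties, the same holds for each bound on the optimal length. Four other published selectors can lose a factor linear in the number of edges for a given answer. For general weights, the worst case of Forward equals that of an omniscient algorithm under any strict bound on a monotone, continuous measure of estimation error. Finally, when evaluation cost is proportional to the estimate and detours are bounded, we give an instance-by-instance guarantee against an omniscient algorithm with slightly weaker estimates.

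## Introduction

Many planning problems come down to a shortest path query on a graph whose structure is known and whose weights are costly to learn. A motion planning roadmap is the standard example: listing its edges is cheap, but checking one for collision is not.

Dellin and Srinivasa (2016) asked how to minimize the number of edge evaluations in this setting. Their Lazy Shortest Path (LazySP) algorithm repeatedly finds a shortest path under optimistic weights and lets an *edge selector* decide what to evaluate. They compared seven selectors experimentally and left open whether any is optimally efficient, as A* is for vertex expansions (Hart, Nilsson, and Raphael 1968; Dechter and Pearl 1985).

Later work gave two partial answers. Mandalika, Salzman, and Srinivasa (2018) proved that the Forward selector is optimal on each collision instance without ties, but only among algorithms that grow a shortest-path tree from the start. Haghtalab et al. (2018) allowed arbitrary competitors. For $n$ vertices and edges that are valid independently with probability $q$, they proved an $O(n/q)$ bound for a family of selectors that includes Forward. Their matching lower bound concerns one specially built multigraph.

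We study the question that remains:

> Is there a single algorithm that is optimally edge-efficient on every graph, against competitors that may evaluate any edges in any order?

Some worst case must be taken. If the graph is one path of $L$ edges and one edge is blocked, a lucky algorithm needs one evaluation, while any deterministic algorithm can be forced to make $L$. We therefore fix the graph and the estimates, divide the possible weight functions into classes, and ask for the best worst case in every class at once. The competitor may be designed for one class and may use unlimited computation.

Our contributions are as follows. First, when edges are either valid or blocked, we prove that every selector that works from the ends of the candidate path is exactly optimal among deterministic algorithms. This holds for each answer if paths do not tie, and for each length bound in general. Second, for general weights, we prove that Forward and Reverse are exactly optimal over a broad family of error models, even against an omniscient competitor. Third, we determine what can be lost and gained by evaluating the interior of the path. Table 1 collects the results. All proofs are in the appendix.

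| Selector | Class of weight functions | Competitor | Factor |
|---|---|---|---|
| Any end selector | Collisions, given answer, no ties | Deterministic | 1 (Theorem 1) |
| Any end selector | Collisions, given length bound | Deterministic, may return any feasible path | 1 (Theorem 2) |
| Forward, Reverse | Any accuracy class | Omniscient | 1 (Theorem 4) |
| Any end selector | Any accuracy class | Omniscient | At most 2 (Theorem 4) |
| Expand, Bisection, WeightSamp, Partition | Collisions, given answer, no ties | Deterministic | Linear on some graphs (Theorem 5) |
| Full | One weight function with detour factor $\kappa$ | Omniscient, estimates scaled by $1-\epsilon$ | $1+(\kappa-1)/\epsilon$ (Theorem 6) |

*Table 1: Ratios of worst-case costs on a fixed graph. The last row assumes that the cost of evaluating an edge is proportional to its estimate.*

## Lazy Search and Edge Efficiency

### Problem Definition

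Let $G=(V,E)$ be a finite directed or undirected graph, possibly with parallel edges, that contains a path from $s$ to $t\ne s$. An *arc* is an edge together with a permitted direction of travel. An undirected edge gives two arcs, but it has one weight and is evaluated once.

We are given an estimate $\hat w:E\to(0,\infty)$. A *world* is a weight function $w$ with $\hat w\le w\le\infty$. In a *collision world*, each edge is either *valid*, with $w(e)=\hat w(e)$, or *blocked*, with $w(e)=\infty$. We write $\mathrm{len}(p,w)$ for the length of a path and $d_w(x,y)$ for distance. A path is *feasible* if its length is finite, and a world is feasible if $d_w(s,t)$ is finite.

An algorithm knows $G$, $s$, $t$ and $\hat w$. It learns $w(e)$ by evaluating $e$ at a known cost $c(e)\ge0$. We write $c(U)$ for the total cost of a set $U$, so that $c\equiv1$ counts evaluations. A correct algorithm returns a shortest feasible $s$–$t$ path or reports that none exists. We call this output the *answer*.

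**Certificates.** A *certificate* for a feasible world $w$ is an edge set $C$ such that $C$ contains a shortest path and $d_w(s,t)$ is unchanged when all edges outside $C$ are lowered to their estimates.

An algorithm that is correct in all worlds must evaluate a certificate. Any unevaluated edge of the returned path could be blocked, and all other unevaluated edges could equal their estimates. Conversely, a certificate is enough to stop. The least cost $\mathrm{OPT}(w)$ of a certificate is therefore the cost of an *omniscient* algorithm, which knows $w$ and has only to prove its answer.

### The Algorithm

LazySP maintains lazy weights, equal to $w$ on evaluated edges and to $\hat w$ elsewhere. It repeats three steps.

1. Find a shortest $s$–$t$ path under the lazy weights, breaking ties arbitrarily. This is the *candidate*.
2. If its length is infinite, report that no path exists. If it is fully evaluated, return it.
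3. Evaluate the edges chosen by the selector, which include an unevaluated edge of the candidate.

The *end edges* of a candidate are its first and last unevaluated edges. An *end selector* is one that chooses only end edges, by any rule. Forward takes the first, Reverse takes the last, and Alternate takes them in turn.

## Optimality in Collision Worlds

We say that there are *no ties* if distinct simple $s$–$t$ paths have distinct estimated lengths. Each collision world then has a unique answer.

An *$st$-DAG* is a nonempty acyclic set of arcs, each of which lies on an $s$–$t$ path within the set. Its *depth* is the largest estimated length of such a path.

**Theorem 1 (Optimality for every answer).** *Assume there are no ties. Let $U$ be the set of edges that LazySP with an end selector evaluates in a collision world $w$. For every deterministic algorithm that is correct in all collision worlds, there is a collision world with the same answer as $w$ in which that algorithm evaluates every edge of $U$.*

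*Hence, for every cost function and every answer, LazySP attains the least worst-case cost of any such algorithm. For the answer $p$, this cost is*
$$\max\{c(H): H\text{ is an }st\text{-DAG in }G\text{ whose longest }s\text{–}t\text{ path under }\hat w\text{ is }p\}.$$

An algorithm built solely to verify that $p$ is shortest thus has no better worst case than LazySP, which does not know $p$ and never looks at $c$.

**Theorem 2 (Optimality for every length bound).** *Allow ties. Let $U$ be the set of edges that LazySP with an end selector evaluates in a feasible collision world $w$. Consider any deterministic algorithm that, in every collision world, returns some feasible path or correctly reports that there is none. There is a collision world $w'$ with $d_{w'}(s,t)\le d_w(s,t)$ in which this algorithm evaluates every edge of $U$.*

*Hence, for every finite $D\ge d_{\hat w}(s,t)$, LazySP attains the least worst-case cost of any such algorithm over collision worlds with $d_w(s,t)\le D$. This cost is*
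$$M(D)=\max\{c(H):H\text{ is an }st\text{-DAG in }G\text{ of depth at most }D\}.$$

The competitor in Theorem 2 need not return a short path. Giving up path quality, for instance by inflating the estimates, cannot improve this worst case.

The value $M(D)$ can be far below the number of edges that lie on paths of length at most $D$. Take $n\ge2$ stages in series, each consisting of one unit edge in parallel with a detour of $n$ unit edges. All $n(n+1)$ edges lie on paths of length at most $2n-1$. An $st$-DAG of that depth contains at most one detour, so $M(2n-1)=2n$ under unit costs.

### A Potential from Last Visits

The main step is to fit a whole run of LazySP into one $st$-DAG. The union of the candidates will not do. They are shortest paths under different weights, so their union may contain cycles and long paths. We instead label each vertex by the last candidate that passes through it.

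Consider a run with any selector in any world $w$. Let $p_1,\dots,p_T$ be the candidates of finite length. Let $w_i$ be the lazy weights when $p_i$ is found, and let $d_i$ denote distance under $w_i$. Put $\ell=d_T(s,t)$. Then $\ell\le d_w(s,t)$, with equality if $w$ is feasible.

A vertex is *visited* if it lies on some $p_i$. If $i$ is the last such index for $v$, define
$$a(v)=d_i(s,v),\qquad b(v)=d_i(v,t).$$
Consider an arc $e=(u,v)$ between visited vertices. It is an *$a$-arc* if $a(v)-a(u)\ge\hat w(e)$, and a *$b$-arc* if $b(u)-b(v)\ge\hat w(e)$.

The *evaluated prefix* of $p_i$ is its longest initial segment that is already evaluated when $p_i$ is found. The *evaluated suffix* is defined likewise. Let $S\ni s$ be the set of vertices on evaluated prefixes, and let $R\ni t$ be the set of vertices on evaluated suffixes.

**Invariant 1.** *Every visited vertex satisfies $a(v)+b(v)\le\ell$ and $a(v)\le d_w(s,v)$. Moreover:*

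1. *Every visited vertex other than $t$ has an outgoing $a$-arc.*
2. *Every $v\in S$ has $a(v)=d_w(s,v)$.*
3. *Every arc of $p_i$ whose tail lies on the evaluated prefix of $p_i$ is an $a$-arc.*

*The mirror statements hold for $b$, incoming arcs, suffixes and $R$.*

The labels $a$ describe the search from the start, and the labels $\ell-b$ describe the search from the goal. They can be joined into a single potential, which gives the following.

**Lemma 1.** *For any selector and any world, there is an $st$-DAG of depth at most $\ell$ that contains the end edges of every candidate and the returned path, if there is one.*

### The Adversary

The second step is to force the competitor to evaluate all of this DAG.

**Lemma 2.** *Let the arcs of an $st$-DAG be queried in any order. They can be declared valid or blocked so that the following hold whenever at least one arc remains unqueried:*

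1. *The arcs declared valid, with directions ignored, form a forest in which $s$ and $t$ lie in different components.*
2. *Some directed $s$–$t$ path contains no arc declared blocked.*

The ideas behind Lemma 2 are classical. That deciding reachability in an $st$-DAG can require every arc follows from the reliability formula of Satyanarayana and Prabhakar (1978). Our strategy uses the deletion–contraction property of bipolar orientations (de Fraysseix, Ossona de Mendez, and Rosenstiehl 1995). We prove it directly because we need the forest property, which handles undirected edges and lets the adversary keep the answer fixed.

## Optimality for General Weights

When weights can take intermediate values, the hard world need not depend on the competitor. It can also be chosen with essentially no more estimation error than the true world, edge by edge.

**Theorem 3 (Every Forward evaluation can be made necessary).** *Run LazySP with any selector in any world $w$. Let $F$ consist of the first unevaluated edges of all candidates. There is a world $w^\circ$ with finite weights such that:*

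1. *$\hat w\le w^\circ\le w$.*
2. *If a path is returned, it is a shortest path under $w^\circ$ and has the same length as under $w$.*
3. *For every $\eta>0$, every certificate for $(1+\eta)w^\circ$ contains $F$.*

*The same holds for the last unevaluated edges, with a possibly different $w^\circ$.*

For Forward, $F$ is the entire set of evaluated edges. To turn this into a minimax statement, call a nonempty set $\mathcal W$ of worlds an *accuracy class* if it has the following property: whenever $w\in\mathcal W$ and $w^\circ\le w$ is a world with finite weights, $(1+\eta)w^\circ\in\mathcal W$ for all sufficiently small $\eta>0$.

A strict bound on any monotone, continuous measure of error defines an accuracy class. So does each of the following conditions, and any finite combination of them, provided some world satisfies it:

- $d_w(s,t)<D$.
- $w(e)<\kappa\hat w(e)$ for every edge.
- $\sum_e (w(e)-\hat w(e))<\theta$.
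- At most $k$ edges have $w(e)\ge(1+\epsilon)\hat w(e)$.
- All edges with $w(e)\ge(1+\epsilon)\hat w(e)$ lie in a given region.

**Theorem 4 (Optimality for every accuracy class).** *For every cost function and every accuracy class $\mathcal W$, the worst-case cost of LazySP-Forward over $\mathcal W$ equals*
$$\max\{\mathrm{OPT}(w):w\in\mathcal W\text{ feasible}\}.$$
*The same holds for Reverse. Any end selector costs at most twice this value.*

Even a randomized algorithm, if it is correct in all worlds, therefore cannot use the promise $w\in\mathcal W$ to improve on the worst case of Forward.

## Selectors That Leave the Ends

### What Can Be Lost

Dellin and Srinivasa study four further selectors:

- *Expand* evaluates all arcs leaving the tail of the first unevaluated arc.
- *Bisection* takes the edge farthest from the evaluated parts of the candidate. On an unevaluated path it starts in the middle.
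- *Partition* takes the unevaluated edge of the candidate most likely to lie on a random $s$–$t$ walk. Walks have probability proportional to $\exp(-\beta\cdot\text{lazy length})$.
- *WeightSamp* takes the one most likely to lie on the true shortest path, under a prior conditioned on the evaluations so far.

We also consider *Full*, which evaluates the whole candidate, as in Szepesvári (2004).

**Theorem 5.** *Consider Expand, Bisection, Full, Partition with any $\beta>0$, or WeightSamp with exact probabilities under a suitable independent prior. For every $m$, there is a directed graph with $m+O(1)$ edges and no ties, together with an answer, such that over collision worlds with that answer:*

1. *every end selector makes at most 11 evaluations;*
2. *the given selector makes at least $m$ evaluations in the worst case.*

### What Can Be Gained

Interior evaluations can find a bottleneck without exploring either side of it. This allows a guarantee in which both algorithms face the same world.

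In this subsection $c=\hat w$, as when edges are checked at a fixed resolution. A world has *detour factor* $\kappa\ge1$ if $d_w(u,v)\le\kappa\hat w(e)$ for every arc $e=(u,v)$. This holds if $w\le\kappa\hat w$, and it also allows blocked edges that have short bypasses. Let $\mathrm{OPT}_\lambda(w)$ be the least cost of a certificate when the estimate is $\lambda\hat w$ and the cost remains $c=\hat w$.

**Theorem 6.** *Let $c=\hat w$, let $w$ have detour factor $\kappa$, and let $0<\epsilon<1$. Then LazySP-Full costs at most*
$$\Big(1+\frac{\kappa-1}{\epsilon}\Big)\,\mathrm{OPT}_{1-\epsilon}(w).$$
*No deterministic algorithm can guarantee a factor below $(\kappa-1)/\epsilon$ on all such instances.*

The competitor's handicap can be removed for most scalings of the estimate. We use the averaging idea behind loose competitiveness (Young 1994).

**Theorem 7.** *Let $c=\hat w$, let $w$ have detour factor $\kappa$, and let $0<\delta<1$. Put $\Lambda=c(E)/\min_e c(e)$. For all but a $\delta$ fraction of $\lambda\in[\tfrac12,1]$, LazySP-Full with estimate $\lambda\hat w$ costs at most*
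$$\frac{4\kappa(1+\log_2\Lambda)}{\delta}\,\mathrm{OPT}_\lambda(w).$$

With unit estimates, $\Lambda=|E|$. For comparison, the general competitive ratio for cheapest-set problems is linear in the size of a solution (Erlebach, Hoffmann, and Kammer 2016). The stochastic bound of Megow and Schlöter (2023) depends on the squared logarithm of the number of solutions, which for paths can be polynomial in $|E|$.

Full and an end selector can also be run side by side, always advancing the run whose total cost would then be smaller. The combination has both guarantees within a factor of two.

## Discussion

In the experiments of Dellin and Srinivasa, Partition tended to evaluate the fewest edges, and Alternate was a good compromise. Our theorems are consistent with this, because they concern the worst world in a class and the experiments report averages. They show that, in collision worlds, the average gains of Alternate over Forward cost nothing in the worst case. The gains of Partition can cost a linear factor.

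**Using priors safely.** Selectors based on priors or training data (Choudhury et al. 2017; Bhardwaj et al. 2019) can inherit our guarantees in two ways. If their scores only decide between the two end edges, Theorems 1 and 2 apply unchanged. Alternatively, each iteration can evaluate the first unevaluated edge and one arbitrary edge. Lemma 1 and Theorem 3 hold for any selector, so the number of evaluations is then at most twice the optimum in Theorems 1, 2 and 4.

**Finding any path.** Suppose any feasible path is acceptable and $c>0$. In a feasible collision world, an omniscient algorithm pays for the cheapest valid path. By Theorem 2 with $\hat w=c$, end selectors have the best deterministic competitive ratio over feasible worlds on every graph. Charikar et al. (2002) obtained optimal ratios for AND/OR trees, which correspond to series-parallel graphs. Their result also covers infeasible worlds.

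**Other notions of optimal search.** Optimality on each fixed graph is often called universal optimality. Haeupler et al. (2024) proved it, up to a constant factor, for ordering vertices by distance with Dijkstra's algorithm. One of their lower bounds also counts the edges that agree with a vertex order. Haeupler et al. (2025) proved that bidirectional Dijkstra is instance-optimal up to a constant factor on weighted multigraphs whose structure must be discovered. That argument rewires unseen edges, which is impossible here because the graph is known.

**Limitations.** Theorem 2 does not extend to randomized competitors. The complete binary AND/OR tree gives an $st$-DAG with $m$ unit edges in which all paths have equal length. Deterministic algorithms need $m$ evaluations there, while randomized ones need $O(m^{0.754})$ in expectation (Saks and Wigderson 1986). We leave open the design of an optimal randomized selector for collision worlds. We also assume that no edge has been evaluated beforehand, so our results do not cover the reuse of a roadmap across queries.

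## Appendix: Proofs

Given a function $\pi$ on vertices, we say that an arc $e=(u,v)$ *rises* if $\pi(v)-\pi(u)\ge\hat w(e)$. A path rises if all its arcs do. Since $\hat w>0$, the rising arcs contain no cycle.

### Collision Worlds

**Proof of Invariant 1.** Admissibility gives $\hat w=w_1\le\dots\le w_T\le w$. Hence $a(v)\le d_w(s,v)$, and $a(v)\ge d_i(s,v)$ whenever $v$ lies on $p_i$. The sum $a(v)+b(v)$ is the lazy length of the last candidate through $v$, which is at most $\ell$.

Suppose that $e=(u,v)$ lies on $p_i$ and $a(u)=d_i(s,u)$. Then
$$a(v)\ \ge\ d_i(s,v)\ =\ d_i(s,u)+w_i(e)\ \ge\ a(u)+\hat w(e),\tag{1}$$
so $e$ is an $a$-arc. Taking $i$ to be the last visit to $u$ proves part 1.

If $u$ lies on the evaluated prefix of $p_i$, the segment of $p_i$ up to $u$ has true length $d_i(s,u)$. Therefore
$$d_w(s,u)\le d_i(s,u)\le a(u)\le d_w(s,u).$$
Equality holds throughout, which proves part 2. Part 3 now follows from (1). The mirror statements follow by reversing all arcs and exchanging $s$ and $t$. ∎

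**Proof of Lemma 1.** Let $A$ be the smallest vertex set that contains $S$ and is closed under the following rule: if $u\in A$ and $(u,v)$ is an $a$-arc with $v\notin R$, then $v\in A$. On visited vertices, define
$$\pi(v)=\begin{cases}a(v)&v\in A,\\ \ell-b(v)&v\notin A.\end{cases}$$
By Invariant 1, $a\le\pi\le\ell-b$.

If $v\in A\cap R$, then $v\in S$, so
$$a(v)+b(v)=d_w(s,v)+d_w(v,t)\ge\ell.$$
Thus $a(v)=\ell-b(v)$, and $\pi=\ell-b$ on all of $R$. In particular, $\pi(s)=0$ and $\pi(t)=\ell$. The bounds $a\le\pi\le\ell-b$ now give two facts:

- An $a$-arc with tail in $A$ rises. Its head lies in $A\cup R$.
- A $b$-arc rises if its head lies in $R$ or outside $A$.

*Every vertex of $A\cup R$ has a rising path to $t$.* From a vertex of $R$, follow an evaluated suffix. Its arcs are $b$-arcs with heads in $R$, so they rise. A vertex of $A\setminus R$ is not $t$, so it has an outgoing $a$-arc. This arc rises and ends in $A\cup R$. Since $\pi$ strictly increases, repeating this step eventually reaches $R$.

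*Every visited vertex has a rising path from $s$.* For a vertex of $A$, follow an evaluated prefix and then the $a$-arcs that placed the vertex in $A$. A visited vertex outside $A$ is not $s$, so it has an incoming $b$-arc, which rises. Following such arcs backward strictly decreases $\pi$, so it eventually reaches $A$.

Let $H$ be the union of all rising $s$–$t$ paths. It is an $st$-DAG, and its depth is at most $\pi(t)-\pi(s)=\ell$.

The first unevaluated arc of a candidate is an $a$-arc with tail in $S$. The last is a $b$-arc with head in $R$. In both cases the arc rises, its tail is visited, and its head lies in $A\cup R$. It therefore belongs to $H$. A returned path is its own evaluated prefix, so it rises and also belongs to $H$. ∎

**Proof of Lemma 2.** Add a dummy arc entering $s$ and a dummy arc leaving $t$. These are never queried. Maintain the multigraph $H'$ whose vertices are the components formed by the arcs declared valid, and whose arcs are the unqueried arcs. We preserve four properties:

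- (i) The valid arcs form a forest, with $s$ and $t$ in different components.
- (ii) $H'$ has no directed cycle or loop.
- (iii) Every component has an entering and a leaving arc in $H'$, counting dummies.
- (iv) Within each component, a directed path of valid arcs leads from the head of every entering arc to the tail of every leaving arc.

All four hold initially. By (ii) and (iii), every arc of $H'$ lies on a path from the component of $s$ to that of $t$. By (iv), such a path extends to a directed $s$–$t$ path with no blocked arc. The four properties therefore imply the lemma.

Suppose an arc $e$ from component $X$ to component $Y$ is queried, and some other real arc remains unqueried.

If $X$ has another leaving arc and $Y$ has another entering arc, declare $e$ blocked. All four properties survive.

Otherwise declare $e$ valid, which merges $X$ and $Y$. By symmetry, assume that $e$ is the only arc leaving $X$. We check the properties in turn.

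- (i) Since $X\ne Y$, the valid arcs remain a forest. No real arc of $H'$ enters the component of $s$ or leaves that of $t$. The merge could therefore join $s$ and $t$ only if $s\in X$ and $t\in Y$. But then $e$ would be the only $s$–$t$ path in $H'$, and hence its only real arc, contrary to assumption.
- (ii) The arc $e$ is the only path from $X$ to $Y$ in $H'$, so the merge creates no cycle or loop.
- (iii) The merged component keeps the entering arcs of $X$ and the leaving arcs of $Y$.
- (iv) Every leaving arc of the merged component leaves $Y$. Its tail is reachable from the head of any arc entering $Y$, including $e$. Through $e$, it is also reachable from the head of any arc entering $X$. ∎

**Proof of Theorem 2.** Let $H$ be any $st$-DAG in $G$. Being acyclic, it uses each edge in at most one direction. Declare all edges outside $H$ blocked, and answer queries in $H$ by Lemma 2.

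Suppose some arc of $H$ is still unqueried. Blocking all unqueried arcs gives an infeasible world, while making them all valid gives a feasible one. Both worlds are consistent with the answers so far, so the algorithm cannot stop. It therefore evaluates all of $H$.

Declare the last arc valid. The path guaranteed by Lemma 2 just before this query is now valid, so the distance in the final world is at most the depth of $H$. This proves the lower bound $M(D)$.

By Lemma 1, $U$ lies in an $st$-DAG of depth at most $d_w(s,t)$. Applying the strategy to this DAG proves the first claim. It also shows that $c(U)\le M(D)$ whenever $d_w(s,t)\le D$. ∎

**Proof of Theorem 1.** If $w$ is infeasible, take $H\supseteq U$ from Lemma 1. Use the preceding strategy, but declare the last arc blocked. The algorithm evaluates all of $H$, and the final world is infeasible.

Now let $p$ be an $s$–$t$ path, and let $H$ be any $st$-DAG whose longest path is $p$. We force the algorithm to evaluate all of $H$ in a world with answer $p$.

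Form a multigraph $K$ from the arcs of $H$ that are not on $p$. Replace every tail on $p$ by a new vertex $\sigma$, and every head on $p$ by a new vertex $\tau$. The result is acyclic, and each vertex of $H$ off $p$ keeps its entering and leaving arcs. So $K$ is either empty or a $\sigma\tau$-DAG.

Declare the edges of $p$ valid and all edges outside $H$ blocked. Answer queries in $K$ by Lemma 2, and declare the last arc of $K$ blocked. While some arc of $K$ is unqueried, two worlds are consistent with the answers so far.

*All unqueried arcs of $K$ are blocked.* Any valid simple $s$–$t$ path other than $p$ would contain a segment that joins two distinct vertices of $p$, uses no edge of $p$, and has no interior vertex on $p$. With directions ignored, its image in $K$ is a $\sigma$–$\tau$ path or a cycle through $\sigma$ or $\tau$. Part 1 of Lemma 2 excludes both. The answer in this world is $p$.

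*All unqueried arcs of $K$ are valid.* Part 2 of Lemma 2 gives a valid directed path in $H$ from a vertex $x$ of $p$ to a vertex $y$ of $p$, otherwise disjoint from $p$. Since $H$ is acyclic, $x$ precedes $y$ on $p$. Substituting this segment into $p$ gives a different valid $s$–$t$ path in $H$. It is strictly shorter, because $p$ is longest in $H$ and there are no ties. The answer in this world is not $p$.

The algorithm must therefore evaluate all of $K$. The final world is of the first kind, so its answer is $p$. The algorithm must also evaluate all of $p$, since blocking an unevaluated edge of $p$ would make its output wrong. This proves the lower bound.

Finally, suppose $w$ has answer $p$. Lemma 1 gives an $st$-DAG that contains $U$ and $p$ and has depth at most $\ell=\mathrm{len}(p,\hat w)$. Its longest path is therefore $p$. This proves both the first claim and the matching upper bound. ∎

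### General Weights

**Proof of Theorem 3.** For every vertex $v$, define
$$\pi(v)=\max\Big\{0,\ \max_{x\text{ visited}}\big(a(x)-d_w(v,x)\big)\Big\}.$$
The triangle inequality gives
$$\pi(v)-\pi(u)\le w(e)\quad\text{for every arc }e=(u,v).\tag{2}$$

Taking $x=v$ shows that $\pi\ge a$ on visited vertices. Since $a(x)\le\ell$ and $a(x)\le d_w(s,x)$, we also have $\pi(v)\le\min\{\ell,d_w(s,v)\}$. It follows that $\pi=a$ on $S$, that $\pi(s)=0$, and that $\pi(t)=a(t)=\ell$.

Hence every $a$-arc with tail in $S$ rises. By Invariant 1, this includes all evaluated prefixes and all first unevaluated arcs.

Next, every $v\ne t$ with $\pi(v)>0$ has a rising outgoing arc. Let $x$ attain the maximum that defines $\pi(v)$.

- If $x=v$, then $\pi(v)=a(v)$, and the outgoing $a$-arc from Invariant 1 rises.
- If $x\ne v$, let $e=(v,v')$ be the first arc of a $w$-shortest path from $v$ to $x$. Then $\pi(v')\ge a(x)-d_w(v',x)=\pi(v)+w(e)$, so $e$ rises.

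Following such arcs strictly increases $\pi$, so it ends at $t$. The head of a rising arc has positive potential. Therefore each edge of $F$ lies on a rising $s$–$t$ path. A returned path also rises.

Define
$$w^\circ(e)=\max\{\hat w(e),\ \pi(v)-\pi(u)\}\quad\text{for }e=(u,v),$$
taking the larger of the two directions if $e$ is undirected. These weights are finite, and (2) gives $\hat w\le w^\circ\le w$. Under $w^\circ$, every $s$–$t$ path has length at least $\pi(t)-\pi(s)=\ell$, and every rising $s$–$t$ path has length exactly $\ell$. This proves parts 1 and 2.

Scaling by $1+\eta$ preserves shortest paths and puts every weight strictly above its estimate. Each $e\in F$ lies on a shortest path, so lowering $e$ to its estimate lowers the distance. No certificate can omit $e$, which proves part 3.

The statement for last unevaluated edges follows by reversing all arcs. ∎

**Proof of Theorem 4.** Let $w\in\mathcal W$, and let $F$ be the set of edges evaluated by Forward. Take $w^\circ$ from Theorem 3. For small $\eta>0$, the feasible world $(1+\eta)w^\circ$ lies in $\mathcal W$, and
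$$c(F)\le\mathrm{OPT}\big((1+\eta)w^\circ\big).$$
Conversely, Forward costs at least $\mathrm{OPT}(w)$ in each feasible world $w$. The two maxima are therefore equal. Reverse is symmetric.

For a general end selector, the evaluated edges are contained in the union of the first unevaluated edges and the last unevaluated edges. Theorem 3 bounds the cost of each set by the same maximum. ∎

### Other Selectors

**Proof of Theorem 5.** For Expand, take one valid arc from $s$ to $t$ and $m$ dead-end arcs leaving $s$. Expand evaluates all of them, while an end selector evaluates one arc.

For the other selectors, take vertices $s,u,v,t$ and three *long* arcs $s\to v$, $v\to u$ and $u\to t$, each with estimate $N\ge3$. They form a path $p^*$. Add three *sections*, from $s$ to $u$, from $u$ to $v$, and from $v$ to $t$. Every path across a section has estimated length 1. The simple $s$–$t$ paths have lengths $3$, $N+1$ and $3N$. The inequalities on which the selectors' choices depend below are strict, so a small perturbation removes ties without affecting them.

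In any collision world with answer $p^*$, both outer sections are impassable, since otherwise there would be a valid path of length about $N+1$. Evaluating the outer sections and $p^*$ then proves the answer. Each outer section will have at most four arcs. The optimal worst case for $p^*$ is thus at most 11, and end selectors attain it by Theorem 1.

In the following worlds the long arcs are valid and all outer arcs are blocked, so the answer is $p^*$.

*Bisection.* Let each outer section be one arc, and let the middle section be $m$ parallel blocked arcs. Each of the first $m$ candidates has three unevaluated arcs, and Bisection evaluates the middle one.

For the remaining selectors, let each outer section be four parallel arcs, and let the middle section be a chain of $m$ valid arcs. The first candidate contains the chain. Evaluating a chain arc does not change the lazy weights.

*Full* evaluates the chain immediately.

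*Partition.* The walks that use a long arc have total unnormalized mass $O(e^{-\beta N})$. As $N\to\infty$, each chain arc has probability tending to 1, and each outer arc has probability tending to $1/4$. For large $N$, the whole chain is evaluated first.

*WeightSamp.* Take an independent prior under which the long arcs are valid, each outer arc is valid with probability $1/2$, and the whole chain is valid with probability $0.9$. Each chain arc lies on the shortest path with probability at least $0.9(15/16)^2>1/2$. Each outer arc does so with probability at most $1/2$. Both bounds persist as chain arcs are found valid, so the whole chain is evaluated first. ∎

**Proof of Theorem 6.** The detour condition implies that $D=d_w(s,t)$ is finite. Let $C$ be a cheapest certificate for the estimate $(1-\epsilon)\hat w$. Let $w_C$ equal $w$ on $C$ and $(1-\epsilon)\hat w$ elsewhere. Then $w_C\le w$, and every $s$–$t$ walk has $w_C$-length at least $D$.

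Let $N_i$ be the set of unevaluated edges of $p_i$. Replace each arc of $p_i$ whose edge lies in $N_i\cap C$ by a $w$-shortest path between its endpoints. In the resulting walk, measured under $w_C$:

- each previously evaluated edge of $p_i$ contributes at most its lazy weight;
- each $e\in N_i\setminus C$ contributes $(1-\epsilon)\hat w(e)$;
- the replacement of each $e\in N_i\cap C$ contributes at most $\kappa\hat w(e)$.

Therefore
$$D\ \le\ \mathrm{len}(p_i,w_i)-\epsilon\,c(N_i\setminus C)+(\kappa-1)\,c(N_i\cap C).$$
Since $\mathrm{len}(p_i,w_i)\le D$, this gives
$$c(N_i)\le\Big(1+\frac{\kappa-1}{\epsilon}\Big)c(N_i\cap C).$$
Under Full, the sets $N_i$ partition the evaluated edges. Summing over $i$ proves the upper bound.

For the lower bound, assume $\kappa>1$ and put $L=\lceil(\kappa-1)/\epsilon\rceil$. Choose $\xi$ with $0<\xi<\kappa-1-\epsilon(L-1)$. Take $r$ internally disjoint $s$–$t$ chains, each with $L$ edges of estimate 1. Add a direct edge with estimate and weight $L+\xi$.

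The adversary reports weight $\kappa$ for the last edge queried in each chain, and weight 1 for the others. While any chain is unfinished, the direct edge could turn out to be the unique shortest path, or not shortest at all. The algorithm therefore pays at least $rL$.

The final world has detour factor $\kappa$. The direct edge and the $r$ heavy edges form a certificate for $(1-\epsilon)\hat w$, because
$$(1-\epsilon)(L-1)+\kappa>L+\xi.$$
This certificate costs $r+L+\xi$. As $r\to\infty$, the quotient $rL/(r+L+\xi)$ tends to $L\ge(\kappa-1)/\epsilon$. ∎

**Proof of Theorem 7.** Write $f(\lambda)=\mathrm{OPT}_\lambda(w)$ for $0<\lambda\le1$. This function is nonincreasing and takes values between $\min_e c(e)$ and $c(E)$. Put
$$\gamma=\frac{\delta}{2(1+\log_2\Lambda)}<\frac12.$$

Fix $\lambda\in[\tfrac12,1]$. Relative to the estimate $\lambda\hat w$, the world has detour factor $\kappa/\lambda$. Theorem 6 is unaffected by a common scaling of the costs. Applying it with $\epsilon=\gamma/\lambda$ shows that Full with estimate $\lambda\hat w$ costs at most
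$$\Big(1+\frac{\kappa-\lambda}{\gamma}\Big)f(\lambda-\gamma)\ \le\ \frac{\kappa}{\gamma}f(\lambda-\gamma).$$

We also have
$$\int_{1/2}^1\log_2\frac{f(\lambda-\gamma)}{f(\lambda)}\,d\lambda=\int_{1/2-\gamma}^{1/2}\log_2f(\lambda)\,d\lambda-\int_{1-\gamma}^{1}\log_2f(\lambda)\,d\lambda\ \le\ \gamma\log_2\Lambda\ \le\ \frac\delta2.$$
The integrand on the left is nonnegative. Hence $f(\lambda-\gamma)>2f(\lambda)$ on a set of measure at most $\delta/2$, which is at most a $\delta$ fraction of $[\tfrac12,1]$. For every other $\lambda$, the cost is at most $(2\kappa/\gamma)f(\lambda)$, which is the stated bound. ∎
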